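\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\capa}{cap}
\newcommand{\R}{\mathbb R}
\newcommand{\Exp}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiterX{\ip}[2]{\langle}{\rangle}{#1,#2}

\title{Matching quantum lower and upper bounds for matrix scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

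\begin{document}
\maketitle

\begin{abstract}
In matrix scaling one multiplies the rows and columns of a non-negative matrix by positive numbers so as to reach given row and column sums. We determine the quantum query complexity of this problem up to polylogarithmic factors. For $n\times n$ matrices with $m$ non-zero entries and $\ell_1$-error $\eps$, it is $\widetilde\Theta(\min\{m,\sqrt{mn/\eps}\})$.

We first prove the lower bound, which holds even for exponentially small success probability. For entrywise-positive matrices it shows that $\Omega(n^2)$ queries are needed at $\ell_2$-error of order $n^{-3/2}$, and this exponent is optimal. Gribling and Nieuwboer obtained that conclusion at error of order $1/(n^2\sqrt{\ln n})$.

We then give a matching algorithm for all asymptotically scalable matrices, with no dependence on a diameter bound. For entrywise-positive matrices we also obtain the optimal running time $\Ot(n^{1.5}/\sqrt\eps)$, improving on $\Ot(n^{1.5}/\eps)$.
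\end{abstract}

\section{Introduction}

Given a non-negative matrix, can one reweight its rows and columns so that their sums are close to given targets? This is the matrix scaling problem. It arises in statistics, in optimal transport and in approximating the permanent; see~\cite{Ide16} for a survey.

For $A\in[0,1]^{n\times n}$ and $x,y\in\R^n$, write $A(x,y)=(A_{ij}e^{x_i+y_j})_{i,j}$. Let $r,c\in\R^n_{>0}$ be probability vectors. We call $(x,y)$ an \emph{$\eps$-$\ell_p$-scaling} of $A$ if
\[
 \norm{A(x,y)\one-r}_p\le\eps,\qquad \norm{A(x,y)^T\one-c}_p\le\eps .
\]
The targets are \emph{uniform} if $r=c=\one/n$. We keep the standing assumptions of~\cite{GN22}. The matrix is \emph{asymptotically scalable}, meaning that an $\eps$-$\ell_1$-scaling exists for each $\eps>0$. Equivalently, some non-negative matrix that vanishes wherever $A$ does has row sums $r$ and column sums $c$~\cite{RS89}. Also, the non-zero entries of $A$, $r$ and $c$ are at least $1/\poly(n)$.

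We use the sparse access model of~\cite{AGL21}. Each row and each column has a list, of known length, of the positions of its potentially non-zero entries. There are $m$ such positions in the matrix. A query returns an item of a list or an entry of $A$. Time counts queries, gates, and operations on a quantum-readable classical memory (QCRAM). The notation $\Ot$ hides factors polylogarithmic in $n/\eps$.

Most algorithms for the problem minimize the convex potential
\begin{equation}\label{eq:f}
 f(x,y)=\sum_{i,j}A_{ij}e^{x_i+y_j}-\ip rx-\ip cy ,
\end{equation}
whose gradient is the vector of marginal errors. Sinkhorn's algorithm~\cite{Sin64} minimizes alternately over $x$ and over $y$. Box-constrained Newton methods~\cite{CMTV17,ALOW17} take time $\Ot(mR_\infty)$, where $R_\infty\ge1$ bounds the $\ell_\infty$-norm of some $\eps^2$-minimizer of $f$. Flow algorithms now reach inverse-polynomial error in time $m^{1+o(1)}$~\cite{CKL22}.

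Quantum algorithms can be sublinear in $m$. Van Apeldoorn et al.~\cite{AGL21} implemented Sinkhorn's algorithm in time $\Ot(\sqrt{mn}/\eps^4)$, and proved an $\Omega(\sqrt{mn})$ lower bound for small constant $\eps$. Gribling and Nieuwboer~\cite{GN22} gave a quantum box-constrained Newton method with running time $\Ot(R_\infty^2\sqrt{mn}/\eps^2)$. They also proved that $\widetilde\Omega(m)$ queries are needed at $\ell_2$-error $\widetilde\Theta(1/m)$. Later, van Apeldoorn, Gribling and Nieuwboer~\cite{AGN24} found a faster quantum routine for summing numbers. Substituted into the two algorithms, it gives $\Ot(\sqrt{mn}/\eps^3)$ and $\Ot(R_\infty^{1.5}\sqrt{mn}/\eps)$, and hence $\Ot(n^{1.5}/\eps)$ for entrywise-positive matrices; see also~\cite{Nie24}.

To our knowledge these are the best previous bounds. They leave a polynomial gap even for positive matrices: at $\eps=n^{-1/2}$ they place the complexity only between $n^{1.5}$ and $n^2$. We close the gap for all matrices and all precisions.

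\begin{theorem}\label{thm:main}
There is a constant $\eps_0>0$ such that for $2n\le m\le n^2$ and $0<\eps\le\eps_0$, the bounded-error quantum query complexity of finding an $\eps$-$\ell_1$-scaling is $\widetilde\Theta(\min\{m,\sqrt{mn/\eps}\})$.
\end{theorem}

This follows from Theorems~\ref{thm:lb} and~\ref{thm:queries} below; for $\eps<n/m$ one reads the whole matrix.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lb}
There is a constant $\eps_0>0$ such that the following holds for $n\ge20$, $2n\le m\le n^2$ and $0<\eps\le\eps_0$. A quantum algorithm that finds $\eps$-$\ell_1$-scalings with probability at least $e^{-n/100}$ makes
\[
 \Omega\bigl(\min\{m,\sqrt{mn/\eps}\}\bigr)
\]
queries. The hard instances have uniform targets, a known support, and non-zero entries at least $1/(2m)$. For $m=n^2$ they are entrywise positive.
\end{theorem}

An $\ell_2$-error of $\delta$ implies an $\ell_1$-error of at most $\sqrt n\,\delta$. So $\Omega(n^2)$ queries are needed at $\ell_2$-error $n^{-3/2}$, whereas \cite[Thm.~1.1]{GN22} requires error $O(1/(n^2\sqrt{\ln n}))$. Corollary~\ref{cor:l2} shows that the exponent $3/2$ cannot be lowered.

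The outline of the reduction is that of~\cite{GN22}. One hides randomly permuted bit strings in the rows, compares an arbitrary scaling with a Sinkhorn iterate, and applies a strong direct product theorem. We change three things.

First, our strings are sparse, with Hamming weight $t\pm1$ for $t\approx1/\eps$. Such strings are also the hard inputs for summing~\cite{AGN24}. Second, we compare with the iterate after \emph{two} Sinkhorn steps. The first step leaves an error of order $1/\sqrt t$, which would drown the signal of order $1/t$, but the second step squares this error. Third, we replace strong convexity by a dimension-free stability estimate in the $\ell_1$-norm.

\subsection{Upper bounds}

\begin{theorem}\label{thm:queries}
For $n/m\le\eps\le1$, an $\eps$-$\ell_1$-scaling can be found with probability at least $2/3$ using $\Ot(\sqrt{mn/\eps})$ queries and $\poly(n)$ time.
\end{theorem}

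\begin{theorem}\label{thm:time}
Let $n/m\le\eps\le1$, and suppose that $f$ has an $\eps$-minimizer of $\ell_\infty$-norm at most $R$, where $R\ge1$ need not be known. An $\eps$-$\ell_1$-scaling can be found with probability at least $2/3$ in time
\[
 \Ot\Bigl(\bigl(\sqrt{mn}+n^{1+o(1)}\bigr)\bigl(\eps^{-1/2}+\min\{R,1/\eps\}^{3/4}\eps^{-1/4}\bigr)\Bigr).
\]
For entrywise-positive matrices this is $\Ot(n^{1.5}/\sqrt\eps)$.
\end{theorem}

One can always take $R=R_\infty$. For $m\ge n^{1+\Omega(1)}$ the running time is optimal up to polylogarithmic factors whenever $R\le\eps^{-1/3}$, and it is $\Ot(\sqrt{mn}/\eps)$ for every matrix. The term $n^{1+o(1)}$ is the cost of a classical minimum-cost flow computation. It disappears if one uses the recent preprint~\cite{MCF26}.

There are two main ingredients. The first is a better gradient estimate. An unstructured gradient error of size $\eta$ can cost $\eta$ in the potential, which is why \cite{GN22} needs $\eta\lesssim\eps^2$. We estimate the gradient so that its error on \emph{every cut} of the bipartite graph of $A(x,y)$ is at most $\eta$ times the weight of the cut, up to a negligible term. A congestion approximator~\cite{RST14,Pen16} reduces this to $O(n)$ scalar sums, of total cost $\Ot(\sqrt{mn/\eta})$. Such an error costs only about $\eta^2$ in the potential, so $\eta\approx\eps$ suffices. Measuring the error in a norm adapted to the Hessian is also central to the interior-point method of Apers and Gribling~\cite{AG23}, who use multivariate mean estimation for it.

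The second ingredient removes the diameter bound. Every point of small potential satisfies the constraints $x_i+y_j\le O(\log n)$ on the support of $A$. We use the polytope they define in place of the box. Minimizing a sampled model of $f$ over it reduces the potential gap to $\eps$, after a mild regularization, in $O(\log^2n)$ iterations. Each minimization uses a cutting-plane method with Grover search, a combination that appears in~\cite{BBE22,AG23}. As in Clarkson's algorithm~\cite{Cla95}, we collect all violated constraints when there are few of them. An averaging argument then lets us stop early.

\subsection{Open problems}

For general matrices our bounds match in the number of queries but not in running time, because of the classical work in the cutting-plane method. Is time $\Ot(\sqrt{mn/\eps})$ possible for every matrix? It would also be interesting to determine the complexity of matrix balancing, and that of scaling when each individual marginal must have small relative error.

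\section{A tight lower bound for matrix scaling}

We construct the instances in Section~\ref{sec:instances} and analyze two Sinkhorn steps on them in Section~\ref{sec:two}. Section~\ref{sec:stable} shows that every approximate scaling is close to this iterate, and Section~\ref{sec:lb} completes the reduction. We reduce from the following counting problem. Its hardness is derived in the same way as \cite[Thm.~2.1]{GN22}.

\begin{theorem}\label{thm:count}
Let $1\le t\le s/2$ be integers, and let $u^1,\dots,u^k\in\{0,1\}^s$ have Hamming weights $\abs{u^i}=t+a_i$ with $a_i\in\{\pm1\}$. Finding at least $99\%$ of the $a_i$ with probability at least $e^{-0.3k}$ takes $\Omega(k\sqrt{st})$ quantum queries.
\end{theorem}

\begin{proof}
Computing one $a_i$ with bounded error takes $\Omega(\sqrt{st})$ queries~\cite{NW99}. Hence the general adversary bound $\mathrm{Adv}^\pm$ of this partial Boolean function is $\Omega(\sqrt{st})$~\cite{LMR11}. Lee and Roland~\cite[Thm.~5.5]{LR13} show that with at most $\frac{k\delta}{K(1-\delta)}\mathrm{Adv}^\pm$ queries, the probability of getting a fraction $p\ge\frac{1+\sqrt\delta}2$ of the answers right is at most
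\[
 \exp\Bigl(k\Bigl(\tfrac1K-D\bigl(p\,\big\Vert\,\tfrac{1+\sqrt\delta}2\bigr)\Bigr)\Bigr),
\]
where $D$ is the binary relative entropy. For $p=0.99$ and $\delta=0.1$ the relative entropy exceeds $0.36$. Take $K=20$.
\end{proof}

\subsection{Construction of the scaling instances}\label{sec:instances}

Fix $\beta=10^{-6}$ and $\eps_0=\beta^2$, and put
\[
 s=\lfloor m/n\rfloor,\qquad t=\min\{\lfloor s/2\rfloor,\lfloor\eps_0/\eps\rfloor\},\qquad q=\lfloor n/s\rfloor,\qquad k=q\lfloor s/2\rfloor .
\]
Then $2\le s\le n$, $t\ge1$, $\eps\le\beta^2/t$ and $k\ge n/6$.

Take $k$ strings as in Theorem~\ref{thm:count}, and permute the coordinates of each one independently and uniformly at random. Split the permuted strings into $q$ groups of size $\lfloor s/2\rfloor$. A group $u^1,\dots,u^{\lfloor s/2\rfloor}$ defines an $s\times s$ block $M$. For $i\le\lfloor s/2\rfloor$, row $2i-1$ of $M$ is $\frac1s\one+\frac\beta tu^i$. All other rows are $\frac{1+\beta}s\one$. The row sums $R_i$ of $M$ lie in $[1,2]$ and satisfy
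\begin{equation}\label{eq:signal}
 R_{2i-1}-R_{2i}=\beta a_i/t .
\end{equation}
From the $q$ blocks we form
\[
 A=\frac1{2n}\bigl(M^1\oplus\dots\oplus M^q\oplus I_{n-qs}\bigr).
\]
This matrix is scalable to uniform targets and has at most $ns\le m$ non-zero entries, each at least $1/(2m)$. Its support does not depend on the strings. A query to $A$ takes $O(1)$ queries to the strings.

\subsection{The marginals after two Sinkhorn steps}\label{sec:two}

Fix a block $M$. Let $P_{ij}=M_{ij}/R_i$, let $C_j=\sum_iP_{ij}$, and let $S_{ij}=P_{ij}/C_j$. For an $s\times s$ matrix $T$, write
\[
 \err(T)=\norm{T\one-\one}_1+\norm{T^T\one-\one}_1 .
\]
The next bound is quadratic in $\beta$, while the signal \eqref{eq:signal} is linear in $\beta$.

\begin{lemma}\label{lem:two}
Over the choice of permutations, $\Exp[\err(S)]\le6s\beta^2/t$.
\end{lemma}

\begin{proof}
Let $D_i$ be the $i$th row of $P$ minus $\one/s$. If row $i$ holds a string $u$, then $D_i=\frac{\beta}{tR_i}\bigl(u-\frac{\abs u}s\one\bigr)$. Otherwise $D_i=0$. So the $D_i$ are independent, have mean zero, and are orthogonal to $\one$. Their norms are deterministic, with $\norm{D_i}_2^2\le\nu:=2\beta^2/t$. By permutation symmetry,
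\begin{equation}\label{eq:cov}
 \Exp[D_iD_i^T]=\frac{\norm{D_i}_2^2}{s-1}\Bigl(I-\frac{\one\one^T}s\Bigr).
\end{equation}
Put $\delta=\sum_iD_i$. Then $C_j=1+\delta_j$, and so $1/C_j-1=-\delta_j+\delta_j^2/C_j$. Since $\delta\perp\one$,
\[
 (S\one)_i-1=\sum_jP_{ij}(1/C_j-1)=-\ip{D_i}\delta+\sum_jS_{ij}\delta_j^2 .
\]
The columns of $S$ sum to $1$, hence
\[
 \err(S)\le\sum_i\abs{\ip{D_i}\delta}+\norm\delta_2^2 .
\]
Independence gives $\Exp\norm\delta_2^2\le s\nu$. Together with \eqref{eq:cov} it also gives
\[
 \Exp\ip{D_i}{\delta-D_i}^2=\sum_{l\ne i}\frac{\norm{D_i}_2^2\norm{D_l}_2^2}{s-1}\le\nu^2 .
\]
Thus $\Exp\abs{\ip{D_i}\delta}\le2\nu$ for each $i$, and $\Exp[\err(S)]\le3s\nu$.
\end{proof}

\subsection{Stability of approximate scalings}\label{sec:stable}

We have $S_{ij}\ge\gamma_j:=1/(2sC_j)$. The $C_j$ have average $1$, so $\sum_j\gamma_j\ge1/2$ by convexity. These are the only properties of $S$ used in the next lemma.

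\begin{lemma}\label{lem:stable}
Let $T_{ij}=S_{ij}e^{x_i+y_j}$ for some $x,y\in\R^s$. There is a $\tau\in\R$ such that
\[
 \sum_i\abs{e^{x_i+\tau}-1}\le4\bigl(\err(S)+\err(T)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\tau$ be a median of the $y_j$ with respect to the weights $\gamma_j$. Replacing $(x,y)$ by $(x+\tau\one,y-\tau\one)$, we may assume that $\tau=0$. Each of the sets $\{j:y_j\ge0\}$ and $\{j:y_j\le0\}$ then has $\gamma$-weight at least $1/4$. Summing by rows and by columns gives
\begin{align*}
 \sum_{i,j}(T_{ij}-S_{ij})(\sign x_i+\sign y_j)&\le\norm{(T-S)\one}_1+\norm{(T-S)^T\one}_1\\
 &\le\err(S)+\err(T).
\end{align*}
Every term on the left is non-negative: if $\sign x_i+\sign y_j\ne0$, then it has the sign of $x_i+y_j$, and hence of $T_{ij}-S_{ij}$. If $x_i>0$ and $y_j\ge0$, the term is at least $\gamma_j(e^{x_i}-1)$. If $x_i<0$ and $y_j\le0$, it is at least $\gamma_j(1-e^{x_i})$. So the left side is at least $\frac14\sum_i\abs{e^{x_i}-1}$.
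\end{proof}

\subsection{Concluding the lower bound}\label{sec:lb}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By Lemma~\ref{lem:two} and Markov's inequality, with probability at least $1/2$ the sum of $\err(S)$ over the $q$ blocks is at most $12n\beta^2/t$. Assume that this happens, and let $(x,y)$ be any $\eps$-$\ell_1$-scaling of $A$.

The block of $nA(x,y)$ corresponding to $M$ is
\[
 T_{ij}=S_{ij}\cdot R_ie^{x_i}\cdot\tfrac12C_je^{y_j}.
\]
The sum of $\err(T)$ over the blocks is at most $2n\eps\le2n\beta^2/t$. Lemma~\ref{lem:stable} provides a number $\tau$ for each block such that
\[
 \sum_{\text{blocks}}\ \sum_i\abs{R_ie^{x_i+\tau}-1}\le56n\beta^2/t .
\]
Call a row \emph{bad} if its term exceeds $\xi=\beta/(8t)$. There are at most $448\beta n\le k/100$ bad rows. If rows $2i-1$ and $2i$ of a block are not bad, then
\[
 \abs*{x_{2i}-x_{2i-1}-\ln\frac{R_{2i-1}}{R_{2i}}}\le\ln\frac{1+\xi}{1-\xi}<\frac\beta{2t}.
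\]
By \eqref{eq:signal}, $\ln(R_{2i-1}/R_{2i})$ has sign $a_i$ and absolute value at least $\beta/(2t)$. Therefore $a_i=\sign(x_{2i}-x_{2i-1})$.

So a scaling algorithm with success probability $e^{-n/100}$ recovers $99\%$ of the $a_i$ with probability at least $\frac12e^{-n/100}\ge e^{-n/20}\ge e^{-0.3k}$. By Theorem~\ref{thm:count} it makes $\Omega(k\sqrt{st})=\Omega(\min\{m,\sqrt{mn/\eps}\})$ queries.
\end{proof}

\section{Quantum algorithms for matrix scaling}

After collecting the tools in Section~\ref{sec:tools}, we construct the gradient estimate in Section~\ref{sec:grad} and a Newton step based on it in Section~\ref{sec:step}. Section~\ref{sec:time} iterates this step to prove Theorem~\ref{thm:time}. Section~\ref{sec:long} finds a good starting point with few queries, which gives Theorem~\ref{thm:queries}.

\subsection{The potential and the subroutines}\label{sec:tools}

Dividing $A$ by $n^2$, we may assume that its entries sum to at most $1$. Let $\mu\ge1/\poly(n)$ be a lower bound on its non-zero entries, and put $L=4+2\ln(1/\mu)=O(\log n)$.

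We use graph notation. The vertex set $V$ consists of the $n$ rows and the $n$ columns. The set $E$ contains an arc $a=(i,j)$ from row $i$ to column $j$ whenever $A_a:=A_{ij}>0$. Put
\[
 z=(x,-y),\qquad d=(r,-c),\qquad (Bz)_{(i,j)}=z_i-z_j,\qquad w_a(z)=A_ae^{(Bz)_a}.
\]
Then \eqref{eq:f} reads $f(z)=\norm{w(z)}_1-\ip dz$, and $\nabla f(z)=B^Tw(z)-d$. A point with $\norm{\nabla f(z)}_1\le\eps$ is an $\eps$-$\ell_1$-scaling. We write $f^*=\inf f$. For $t=Bh$ we have
\begin{equation}\label{eq:taylor}
 f(z+h)-f(z)=\ip{\nabla f(z)}h+\sum_aw_a(z)(e^{t_a}-1-t_a).
\end{equation}
We will use the elementary bounds
\begin{equation}\label{eq:exp}
 e^t-1-t\le t^2\quad(\abs t\le1),\qquad e^t-1-t\ge\tfrac13\min\{t^2,\abs t\}\quad(t\in\R).
\end{equation}

\begin{lemma}\label{lem:level}
We have $f(0)\le1$ and $f(0)-f^*\le L$. If $f(z)\le2$, then $\norm{w(z)}_1\le L$ and $(Bz)_a\le L$ for all $a\in E$.
\end{lemma}

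\begin{proof}
The bound $f(0)\le1$ is our normalization. Let $W=\norm{w(z)}_1$, so that $(Bz)_a\le\ln(W/\mu)$ for all $a$. By scalability, $d=B^Tp$ for a probability vector $p$ on $E$. Hence $\ip dz\le\ln(W/\mu)$, and
\[
 f(z)\ge W-\ln W-\ln(1/\mu)\ge\max\{1,W/2\}-\ln(1/\mu).
\]
The claims follow, since $\ln(L/\mu)\le L$.
\end{proof}

We measure progress with a condition in the style of Ekeland's variational principle~\cite{Eke74}.

\begin{definition}
A point $z$ is \emph{$(\Delta,\lambda)$-stationary} if $f(z)\le2$ and
\[
 f(z+h)\ge f(z)-\Delta-\lambda\norm h_\infty\qquad\text{for all }h\in\R^V.
\]
\end{definition}

\begin{lemma}\label{lem:stat}
If $z$ is $(\Delta,\lambda)$-stationary and $0<\Delta\le L$, then $\norm{\nabla f(z)}_1\le\lambda+4\sqrt{L\Delta}$.
\end{lemma}

\begin{proof}
Take $h=-\alpha\sign\nabla f(z)$ with $\alpha=\frac12\sqrt{\Delta/L}$. By \eqref{eq:taylor}, \eqref{eq:exp} and Lemma~\ref{lem:level},
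\[
 -\Delta-\lambda\alpha\le f(z+h)-f(z)\le-\alpha\norm{\nabla f(z)}_1+4\alpha^2L.\qedhere
\]
\end{proof}

For $S\subseteq V$, let $\partial S$ be the set of arcs with exactly one endpoint in $S$. A vector evaluated at a set denotes the sum of its entries over that set. We rely on the following known results.

\begin{enumerate}[label=(T\arabic*)]
\item\label{t:search} \emph{Search}~\cite{BBHT98,AGN24}. Given $k\ge1$ and a list of $N$ items, one can find a marked item in time $\Ot(1+\sqrt{N/k})$ if at least $k$ are marked. One can find all marked items in time $\Ot(\sqrt{Nk})$ if at most $k$ are marked.
\item\label{t:sum} \emph{Summing}~\cite[Thm.~4.3]{AGN24}. A sum of $N$ non-negative numbers can be estimated to relative error $\eta$ in time $\Ot(\sqrt{N/\eta})$.
\item\label{t:sparse} \emph{Sparsification}~\cite[Thm.~1]{AW22}. Given sparse access to weights $w\ge0$ on $E$, one can compute in time $\Ot(\sqrt{mn})$ weights $\tilde w\ge0$ with $\Ot(n)$ non-zero entries such that
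\begin{equation}\label{eq:spectral}
 \sum_aw_a(Bh)_a^2\le\sum_a\tilde w_a(Bh)_a^2\le2\sum_aw_a(Bh)_a^2\qquad\text{for all }h\in\R^V.
\end{equation}
\item\label{t:tree} \emph{Congestion approximators}~\cite{RST14,Pen16}. Consider a connected undirected graph on $V$ with polynomially bounded integer capacities and cut function $\capa$. In nearly linear classical time one can compute a laminar family $\mathcal C$ of subsets of $V$, with each vertex in $\Ot(1)$ of them, that has the following property for some known $\kappa=\Ot(1)$. If $b(V)=0$ and $\abs{b(S)}\le\capa(S)$ for all $S\in\mathcal C$, then $\abs{b(S)}\le\kappa\capa(S)$ for all $S\subseteq V$.
\item\label{t:flow} \emph{Minimum-cost flow}~\cite{CKL22}. For a network with $N$ arcs and polynomially bounded integer data, an optimal flow and optimal dual potentials can be computed in classical time $N^{1+o(1)}$.
\item\label{t:cut} \emph{Cutting planes}~\cite{Vai96,LSW15}. Let $K\subseteq[-\rho,\rho]^N$ be convex. With $O(N\log(N\rho/\gamma))$ calls to a separation oracle and polynomial additional work, one can find a point of $K$ or conclude that $K$ contains no ball of radius $\gamma$.
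\end{enumerate}

Throughout this section, all accuracy parameters and side lengths lie between $1/\poly(n)$ and $\poly(n)$. We make $\poly(n)$ subroutine calls, each with a sufficiently small inverse-polynomial failure probability, and we condition on all of them succeeding.

The proofs are written in exact arithmetic. The guarantees we use have additive slack at least $1/\poly(n)$, and the functions involved are $\poly(n)$-Lipschitz where we evaluate them. It therefore suffices to keep polylogarithmically many bits of the iterates and the weights. The current point $z$ is stored in QCRAM, so a query to $w(z)$ takes time $\Ot(1)$.

\subsection{Estimating the gradient on all cuts}\label{sec:grad}

Let $\norm h_\infty\le1$ and $S_\tau=\{v:h_v>\tau\}$. For weights $w$ on $E$ and $b\in\R^V$ with $b(V)=0$,
\begin{equation}\label{eq:coarea}
 \sum_aw_a\abs{(Bh)_a}=\int_{-1}^1w(\partial S_\tau)\,d\tau,\qquad \ip bh=\int_{-1}^1b(S_\tau)\,d\tau .
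\end{equation}
Applying \eqref{eq:spectral} to indicator vectors gives $w(\partial S)\le\tilde w(\partial S)\le2w(\partial S)$. Consequently
\begin{equation}\label{eq:l1}
 \sum_aw_a\abs{(Bh)_a}\le\sum_a\tilde w_a\abs{(Bh)_a}\le2\sum_aw_a\abs{(Bh)_a}.
\end{equation}

\begin{lemma}\label{lem:grad}
Let $f(z)\le2$, $w=w(z)$, $0<\eta\le1$ and $\zeta>0$. In time $\Ot(\sqrt{mn/\eta})$ one can compute $g\in\R^V$ such that
\[
 \abs{\ip{g-\nabla f(z)}h}\le\eta\sum_aw_a\abs{(Bh)_a}+\zeta\qquad\text{whenever }\norm h_\infty\le1 .
\]
\end{lemma}

\begin{proof}
Compute $\tilde w$ by~\ref{t:sparse}. Round its entries up to multiples of $\zeta/\abs V^2$, and add a spanning path whose edges have capacity $\zeta/\abs V^2$. The resulting undirected graph is connected, has $\Ot(n)$ edges, and satisfies
\[
 w(\partial S)\le\capa(S)\le2w(\partial S)+\zeta .
\]
Since $\norm w_1\le L$, its capacities are polynomially bounded integers after rescaling. Compute $\mathcal C$ by~\ref{t:tree}, and add $V$ and all singletons to it. The family stays laminar, so $\abs{\mathcal C}\le4n$.

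Let $b^*=B^Tw$. Then $b^*(S)$ is the weight of the arcs leaving $S$ minus the weight of the arcs entering $S$. For each $S\in\mathcal C$, estimate these two weights to relative error $\eta'=\eta/(4\kappa)$ by~\ref{t:sum}. Both are sums over the lists of the vertices in $S$, whose total length we denote by $\vol(S)$. Order $V$ so that every set in $\mathcal C$ is an interval, and store prefix sums of the list lengths. Each summand can then be accessed in time $\Ot(1)$. As $\sum_{S\in\mathcal C}\vol(S)=\Ot(m)$, the Cauchy--Schwarz inequality bounds the total time by
\[
 \sum_{S\in\mathcal C}\Ot\bigl(\sqrt{\vol(S)/\eta'}\bigr)=\Ot\bigl(\sqrt{mn/\eta}\bigr).
\]

For each $S\in\mathcal C$ we now have an interval $I_S$ of length $2\eta'\capa(S)$ that contains $b^*(S)$. In particular $I_V=\{0\}$. We next find $b\in\R^V$ with $b(S)\in I_S$ for all $S\in\mathcal C$, using $O(n)$ arithmetic operations. For singletons put $J_S=I_S$. Going up the laminar tree, put $J_S=I_S\cap\sum_{S'}J_{S'}$, where $S'$ ranges over the children of $S$. Each $J_S$ is an interval containing $b^*(S)$. Going down from $b(V)=0$, split the value $b(S)\in J_S$ into values $b(S')\in J_{S'}$.

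We have $\abs{(b-b^*)(S)}\le2\eta'\capa(S)$ on $\mathcal C$. By~\ref{t:tree}, every $S\subseteq V$ therefore satisfies
\[
 \abs{(b-b^*)(S)}\le\tfrac\eta2\capa(S)\le\eta\,w(\partial S)+\zeta/2 .
\]
Set $g=b-d$ and apply \eqref{eq:coarea}.
\end{proof}

\subsection{A box-constrained Newton step}\label{sec:step}

We say that a procedure has \emph{cost} $C$ if it makes $\Ot(C\sqrt{mn})$ queries and takes time $\Ot(C(\sqrt{mn}+n^{1+o(1)}))$. In the next theorem, note that the error $\Delta$ is multiplied by the step size $\theta$. It therefore does not build up over many short steps.

\begin{theorem}\label{thm:step}
Let $f(z)\le2$, let $Q\subseteq[-\frac1{50},\frac1{50}]^V$ be an axis-parallel cube, and let $0<\Delta\le L$ and $\zeta>0$. At cost $\Delta^{-1/4}$ one can compute $h\in Q$ and $v\in\R$ such that
\begin{equation}\label{eq:step}
 f(z+h)-f(z)\le v\le\theta\bigl(f(z+u)-f(z)+\Delta\bigr)+\zeta
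\end{equation}
for all $u\in\R^V$ and $0<\theta\le\frac1{50}$ with $\theta u\in Q$.
\end{theorem}

\begin{proof}
Put $w=w(z)$ and $\eta=\frac1{50}\sqrt{\Delta/L}$. Compute $\tilde w$ by~\ref{t:sparse}, and $g$ by Lemma~\ref{lem:grad} with parameters $\eta$ and $\zeta/3$. This takes time $\Ot(\sqrt{mn}\,\Delta^{-1/4})$, and no further queries are made.

Let $\psi(t)$ be $\eta\abs t$ plus the piecewise-linear interpolant of $t^2$ at the points $0$ and $\pm2^{-j}$, $0\le j\le\lceil\log_2(1/\eta)\rceil$. It is convex and even, has $O(\log n)$ pieces, and satisfies
\begin{equation}\label{eq:psi}
 \eta\abs t+t^2\le\psi(t)\le2\eta\abs t+2t^2\qquad(\abs t\le1).
\end{equation}
Our model is
\[
 M(h)=\ip gh+\sum_a\tilde w_a\,\psi((Bh)_a).
\]

We first minimize $M$ over $Q$. It equals $\ip gh$ plus $\Ot(n)$ terms $\omega\max\{0,h_i-h_j-\ell\}$ with $\omega\ge0$. Add a ground vertex with value $0$, so that the constraints of $Q$ also have the form $h_i-h_j\le\ell$. The resulting linear program is the dual of a minimum-cost flow problem. Each term gives an arc of capacity $\omega$ and cost $\ell$, each constraint gives an uncapacitated arc of cost $\ell$, and $-g$ prescribes the net outflows on $V$. All data are polynomially bounded. Round them to a sufficiently fine inverse-polynomial grid, rounding $Q$ inwards. Then \ref{t:flow} gives, in time $n^{1+o(1)}$, a point $h\in Q$ with $M(h)\le\min_QM+\zeta/3$. Put $v=M(h)+\zeta/3$.

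For the first inequality in \eqref{eq:step}, use \eqref{eq:taylor}, \eqref{eq:exp} and Lemma~\ref{lem:grad}, followed by \eqref{eq:spectral}, \eqref{eq:l1} and \eqref{eq:psi}:
\[
 f(z+h)-f(z)\le\ip gh+\sum_aw_a\bigl(\eta\abs{(Bh)_a}+(Bh)_a^2\bigr)+\zeta/3\le v .
\]

For the second, let $t=Bu$. The other sides of the same estimates give
\[
 v\le M(\theta u)+2\zeta/3\le\theta\Bigl(\ip{\nabla f(z)}u+\sum_aw_a\bigl(5\eta\abs{t_a}+4\theta t_a^2\bigr)\Bigr)+\zeta .
\]
Since $\theta\le\frac1{50}$ and $\theta\abs{t_a}\le\frac1{25}$, we have $4\theta t_a^2\le\frac16\min\{t_a^2,\abs{t_a}\}$. Also $5\eta\abs{t_a}\le\frac16\abs{t_a}$ and $5\eta\abs{t_a}\le\frac16t_a^2+38\eta^2$. By \eqref{eq:exp},
\[
 5\eta\abs{t_a}+4\theta t_a^2\le e^{t_a}-1-t_a+38\eta^2 .
\]
Now \eqref{eq:taylor} and $38\eta^2\norm w_1\le\Delta$ complete the proof.
\end{proof}

\subsection{Time-efficient scaling}\label{sec:time}

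We first show how to turn a rough stationary point into a scaling. Each stage halves $\Delta$ and slightly increases $\lambda$, in the spirit of recursive regularization~\cite{All18}.

\begin{theorem}\label{thm:refine}
Let $0<\Delta_0\le L$. Given a $(\Delta_0,\eps/4)$-stationary point, one can find $z$ with $\norm{\nabla f(z)}_1\le\eps$ at cost $\eps^{-1/2}+\Delta_0^{3/4}/\eps$. The potential never increases during the procedure.
\end{theorem}

\begin{proof}
Put $J=\lceil\log_2(64L^2/\eps^2)\rceil$ and $\lambda_0=\eps/(4J)$. We describe a stage that turns a $(\Delta,\lambda)$-stationary point, with $\lambda+\lambda_0\le\eps$, into a $(\Delta/2,\lambda+\lambda_0)$-stationary point.

Let $\gamma=\min\{\frac1{50},\frac\Delta{200\eps}\}$. Apply Theorem~\ref{thm:step} at the current point $z$, with $Q=[-\gamma,\gamma]^V$, with $\Delta/4$ in place of $\Delta$, and with $\zeta=\lambda_0\gamma/2$. If $v\le-(\lambda+\lambda_0/2)\gamma$, move to $z+h$ and repeat. Otherwise end the stage.

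After $T$ moves, the potential has dropped by at least $T(\lambda+\lambda_0/2)\gamma$, and we are at $\ell_\infty$-distance at most $T\gamma$ from the start. Since the starting point is $(\Delta,\lambda)$-stationary, $T\lambda_0\gamma/2\le\Delta$. Thus $T=\Ot(1+\Delta/\eps)$, and the stage has cost $\Delta^{-1/4}+\Delta^{3/4}/\eps$.

Let $z$ be the last point of the stage. For $u\ne0$, take $\theta=\min\{\frac1{50},\gamma/\norm u_\infty\}$ in \eqref{eq:step}. The stopping rule gives
\[
 \theta\bigl(f(z+u)-f(z)+\Delta/4\bigr)\ge v-\zeta\ge-(\lambda+\lambda_0)\gamma .
\]
Dividing by $\theta$ and using $50\gamma\eps\le\Delta/4$, we get
\begin{align*}
 f(z+u)-f(z)&\ge-\Delta/4-(\lambda+\lambda_0)\max\{50\gamma,\norm u_\infty\}\\
 &\ge-\Delta/2-(\lambda+\lambda_0)\norm u_\infty ,
\end{align*}
as required.

Run stages as long as $\Delta>\eps^2/(64L)$. There are at most $J$ of them, so $\lambda\le\eps/2$ throughout, and their costs sum to the stated bound. Lemma~\ref{lem:stat} gives $\norm{\nabla f(z)}_1\le\eps$ at the end.
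\end{proof}

When $f$ has a near-minimizer of small norm, the same step also supplies a starting point. We use a contracting domain, as in~\cite{DN20}.

\begin{lemma}\label{lem:warm}
Let $\rho\ge1$ and $0<\Delta\le1$. At cost $\rho\Delta^{-1/4}$ one can find $z$ with $f(z)\le1$ and
\[
 f(z)\le\min_{\norm{z'}_\infty\le\rho}f(z')+3\Delta .
\]
\end{lemma}

\begin{proof}
Let $z^\circ$ attain the minimum, and put $\theta=1/(100\rho)$. Start at $z=0$. Apply Theorem~\ref{thm:step} with $Q=\theta([-\rho,\rho]^V-z)$ and $\zeta=\theta\Delta$. Move to $z+h$ if $v<0$, and otherwise stay. By convexity the iterates remain in $[-\rho,\rho]^V$, so $Q\subseteq[-\frac1{50},\frac1{50}]^V$. Taking $u=z^\circ-z$ in \eqref{eq:step}, the next iterate $z'$ satisfies
\[
 f(z')-f(z^\circ)\le(1-\theta)\bigl(f(z)-f(z^\circ)\bigr)+2\theta\Delta .
\]
The initial gap is at most $L$, so $\lceil\theta^{-1}\ln(L/\Delta)\rceil$ steps suffice.
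\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Try $\rho=1,2,4,\dots$ as long as $\rho\le1/\eps$. For each $\rho$, run Lemma~\ref{lem:warm} with $\Delta=\rho\eps$. Then run Theorem~\ref{thm:refine} with $\Delta_0=4\rho\eps$ and accuracy $\eps/2$, aborting if it exceeds its cost bound. The attempt has cost $\eps^{-1/2}+\rho^{3/4}\eps^{-1/4}$.

The result $z$ of an attempt satisfies $f(z)\le1$. By~\ref{t:sum}, applied to each row and column, we can therefore estimate $\norm{\nabla f(z)}_1$ within $\eps/4$ at cost $\eps^{-1/2}$. We accept $z$ if the estimate is at most $3\eps/4$. An accepted point is an $\eps$-$\ell_1$-scaling. If $\rho\ge R$, then Lemma~\ref{lem:warm} returns a point with potential at most $f^*+4\rho\eps$. This point is $(\Delta_0,0)$-stationary, so the attempt is accepted.

If no attempt is accepted, then $R>1/(2\eps)$. In that case run Theorem~\ref{thm:refine} from the $(L,0)$-stationary point $0$, at cost $1/\eps$. In both cases the total cost is as claimed.

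Finally, let $A$ be entrywise positive. It then has an exact scaling $(x,y)$, which minimizes $f$. Comparing two rows gives $r_i/r_{i'}\ge\mu e^{x_i-x_{i'}}$. So the entries of $x$ differ by $O(\log n)$, and likewise those of $y$. Shift by a multiple of $(\one,-\one)$ so that $\max_ix_i=0$. The entries of $A(x,y)$ sum to $1$, which forces $\abs{\max_jy_j}=O(\log n)$. Hence we may take $R=O(\log n)$.
\end{proof}

We can now show that the $\ell_2$-threshold $n^{-3/2}$ for an $\Omega(n^2)$ lower bound is sharp.

\begin{corollary}\label{cor:l2}
Let $n^{-3/2}\le\delta\le1/n$. For entrywise-positive matrices and uniform targets, finding a $\delta$-$\ell_2$-scaling has quantum query and time complexity $\widetilde\Theta(n^{5/4}/\sqrt\delta)$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lb} with $\eps=\sqrt n\,\delta$. For the upper bound, Lemma~\ref{lem:warm} with $\rho=O(\log n)$ and $\Delta=n\delta^2/12$ gives $f(z)-f^*\le n\delta^2/4$ in the stated time.

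Write the row sums at $z$ as $u_i/n$. Normalizing the rows would lower $f$ by $\frac1n\sum_i(u_i-1-\ln u_i)$. Hence
\[
 \sum_i(u_i-1-\ln u_i)\le n^2\delta^2/4\le1/4 .
\]
This forces $u_i\le2$, and on $(0,2]$ we have $u-1-\ln u\ge(u-1)^2/4$. Thus $\sum_i(u_i-1)^2/n^2\le\delta^2$. The columns are treated in the same way.
\end{proof}

\subsection{Query-optimal scaling without a diameter bound}\label{sec:long}

By Theorem~\ref{thm:refine}, it remains to find an $(\eps,\eps/4)$-stationary point with $\Ot(\sqrt{mn/\eps})$ queries. Put
\[
 \lambda=\eps/4,\qquad\rho=L/\lambda,\qquad F(z)=f(z)+\lambda\norm z_\infty,
\]
and define the polytopes
\[
 P_\ell=\{u\in[-\rho,\rho]^V:(Bu)_a\le\ell\text{ for all }a\in E\}.
\]
Since $f$ is bounded below, $F$ has a minimizer $z^*$. From $F(z^*)\le F(0)\le1$ and Lemma~\ref{lem:level} we get $z^*\in P_L$. By the triangle inequality, every $z$ with $F(z)\le F(z^*)+\eps$ is $(\eps,\eps/4)$-stationary.

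We first show how to minimize a known function over the unknown polytope $P_L$, when a small violation of the constraints is allowed.

\begin{lemma}\label{lem:lp}
Let $\phi$ be a convex function on $[-\rho,\rho]^V$ with $\abs\phi\le U$, where $1\le U\le\poly(n)$. Suppose that its values and subgradients can be computed in polynomial time without queries. For $0<\zeta\le1$, one can find $\bar u\in P_{L+2}$ with $\phi(\bar u)\le\min_{P_L}\phi+\zeta$, using $\Ot(\sqrt{mn\rho})$ queries and polynomial time.
\end{lemma}

\begin{proof}
Fix a level $v$, and let $K=\{u\in P_L:\phi(u)\le v\}$. Run~\ref{t:cut} on $K$ with $\gamma=\zeta/(4U)$. It makes at most $T=\Ot(n)$ oracle calls. Put $k=\lceil T/\rho\rceil$. Say that $u$ \emph{violates} the arc $a$ if $(Bu)_a>L$. We keep a set of known arcs, initially empty, and answer a call at $u$ as follows.
\begin{enumerate}
\item If $u$ is outside the cube, or $\phi(u)>v$, or $u$ violates a known arc, return the corresponding separating hyperplane. This takes no queries.
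\item Otherwise, search for a violated arc with $\Ot(1+\sqrt{m/k})$ queries by~\ref{t:search}. If one is found, return its constraint.
\item Otherwise, fewer than $k$ arcs are violated. Find them all with $\Ot(\sqrt{mk})$ queries. If there are none, then $u\in K$; stop and output $u$. If there are some, declare them all known, \emph{record} $u$, and return one of their constraints.
\end{enumerate}
As soon as $\lceil\rho\rceil$ points have been recorded, stop and output their average $\bar u$.

This average lies in the cube and has $\phi(\bar u)\le v$, by convexity. An arc violated by a recorded point is known from then on, so no later recorded point violates it. Since $(Bu)_a\le2\rho$ on the cube, every arc satisfies
\[
 (B\bar u)_a\le L+2\rho/\lceil\rho\rceil\le L+2 .
\]
Step~3 is reached at most $\min\{T,\lceil\rho\rceil\}$ times. The number of queries is therefore
\[
 \Ot\bigl(T+T\sqrt{m/k}+\min\{T,\rho\}\sqrt{mk}\bigr)=\Ot(\sqrt{mn\rho}).
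\]

So any output lies in $P_{L+2}$ and has value at most $v$. Moreover, there is an output whenever $v\ge\min_{P_L}\phi+\zeta/2$. Indeed, $[-1,1]^V\subseteq P_L$, so if $u^\circ$ minimizes $\phi$ on $P_L$, then $K$ contains the cube $(1-\gamma)u^\circ+\gamma[-1,1]^V$. A binary search over $v\in[-U,2U]$ to accuracy $\zeta/2$ finishes the proof.
\end{proof}

Next we construct the function to be minimized. Put $\Delta=\eps/5$. Choose $\Lambda=O(\log n)$ with $\Lambda\ge L+2$ and $12\Lambda e^{-\Lambda}\le\Delta$, and put $\alpha=1/(4\Lambda)$. For $\beta>0$ let $q_\beta(t)=(e^{\beta t}-1)/\beta$. This is convex in $t$ and non-decreasing in $\beta$, and it satisfies
\begin{equation}\label{eq:double}
 q_{2\beta}(t)=q_\beta(t)+\frac\beta2q_\beta(t)^2=\frac{1+e^{\beta t}}2\,q_\beta(t).
\end{equation}

Fix $z\in[-\rho,\rho]^V$ with $F(z)\le2$. Let $w=w(z)$, $E'=\{a\in E:(Bz)_a\ge-\Lambda\}$ and $t_a(u)=(B(u-z))_a$. Then
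\begin{equation}\label{eq:onesided}
 t_a(u)\le2\Lambda=1/(2\alpha)\qquad\text{for }a\in E'\text{ and }u\in P_{L+2}.
\end{equation}
For weights $\omega\ge0$ on $E'$, define
\[
 \Phi_\beta^\omega(u)=\sum_{a\in E'}\omega_a\,q_\beta(t_a(u))-\ip d{u-z}+\lambda\bigl(\norm u_\infty-\norm z_\infty\bigr).
\]

An arc $a\notin E'$ has weight at most $A_ae^{-\Lambda}$ at $z$. For $u\in P_{L+2}$, its weight at $z+\alpha(u-z)$ is at most $A_ae^{-(1-\alpha)\Lambda+\alpha\Lambda}\le2A_ae^{-\Lambda}$. Using $\sum_aA_a\le1$ and the convexity of the norm, we obtain
\begin{align}
 F(z+\alpha(u-z))-F(z)&\le\alpha\,\Phi_\alpha^w(u)+2e^{-\Lambda}\qquad(u\in P_{L+2}),\label{eq:damped}\\
 \Phi_1^w(z^*)&\le F(z^*)-F(z)+e^{-\Lambda}.\label{eq:full}
\end{align}
The numbers $t_a(u)$ can be very negative, but $q_\beta$ is bounded below. This is what makes sampling work on all of $P_{L+2}$.

\begin{lemma}\label{lem:sample}
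With $\Ot(\sqrt{mn/\eps})$ queries and polynomial time one can list weights $\hat w\ge0$ on $E'$, with $\norm{\hat w}_1\le m+L$, such that
\[
 \Phi_\alpha^w(u)-\Delta\le\Phi_{2\alpha}^{\hat w}(u)\le\Phi_{4\alpha}^w(u)+\Delta\qquad\text{for all }u\in P_{L+2}.
\]
\end{lemma}

\begin{proof}
Let $\ell=Cn\ln n$ for a sufficiently large constant $C$, and put $\sigma=8\ell/(\alpha\Delta)=\Ot(n/\eps)$. Keep each $a\in E'$ independently with probability $p_a=\min\{1,\sigma w_a\}$. Set $\hat w_a=w_a/p_a$ if $a$ is kept, and $\hat w_a=0$ otherwise. Then $\hat w_a\le w_a+1$, which bounds $\norm{\hat w}_1$.

To implement this, draw a random threshold for each of the $m$ positions in the row lists. This takes no queries, and it makes being kept a predicate that can be evaluated with $O(1)$ queries. By a Chernoff bound at most $2\sigma L$ arcs are kept, except with probability $e^{-\Omega(n)}$. We find them by~\ref{t:search} with $\Ot(\sqrt{m\sigma})$ queries.

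Fix $\xi\in[-1,1]^{E'}$. If $p_a=1$, then $\hat w_a=w_a$. Otherwise $\sigma\hat w_a$ is a Bernoulli variable with mean $\sigma w_a$. In both cases
\[
 \Exp\,e^{\sigma(\hat w_a-w_a)\xi_a}\le e^{\sigma w_a(e^{\xi_a}-1-\xi_a)}\le e^{\sigma w_a\xi_a^2}.
\]
By independence and Markov's inequality, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:tail}
 \sum_a(\hat w_a-w_a)\xi_a\le\sum_aw_a\xi_a^2+\ell/\sigma .
\end{equation}

Now fix $u\in P_{L+2}$, and abbreviate $t_a=t_a(u)$ and $Y_a=q_{2\alpha}(t_a)$. By \eqref{eq:onesided}, $\abs{\alpha Y_a}\le1$. By \eqref{eq:double} and \eqref{eq:onesided},
\[
 Y_a^2\le\Bigl(\frac{1+\sqrt e}2\Bigr)^2q_\alpha(t_a)^2\le2q_\alpha(t_a)^2 .
\]
Using \eqref{eq:double} again, we get
\[
 Y_a+\alpha Y_a^2=q_{4\alpha}(t_a),\qquad Y_a-\frac\alpha4Y_a^2\ge q_\alpha(t_a).
\]
Apply \eqref{eq:tail} with $\xi=\alpha Y$ and with $\xi=-\alpha Y/4$. Since $4\ell/(\alpha\sigma)=\Delta/2$, with probability at least $1-2e^{-\ell}$ we have
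\[
 \Phi_\alpha^w(u)-\Delta/2\le\Phi_{2\alpha}^{\hat w}(u)\le\Phi_{4\alpha}^w(u)+\Delta/2 .
\]

By \eqref{eq:onesided}, all three functions are $O(m+L)$-Lipschitz on $P_{L+2}$ in the $\ell_\infty$-norm, for every outcome of the sampling. So it suffices to have these inequalities on a fixed net of $P_{L+2}$ of inverse-polynomial mesh. There is such a net with $e^{O(n\log n)}$ points, and a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
Start at $z=0$ and repeat the following step. Compute $\hat w$ by Lemma~\ref{lem:sample}. Let $\phi$ be $\Phi_{2\alpha}^{\hat w}$, with $q_{2\alpha}$ continued along its tangent for $t>2\Lambda$. Then $\phi$ is convex and polynomially bounded on the cube, and it agrees with $\Phi_{2\alpha}^{\hat w}$ on $P_{L+2}$. Compute $\bar u$ by Lemma~\ref{lem:lp} with $\zeta=\Delta$, and move to $z'=z+\alpha(\bar u-z)$. As $\rho=\Ot(1/\eps)$, the step uses $\Ot(\sqrt{mn/\eps})$ queries and polynomial time.

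Since $z^*\in P_L$ and $4\alpha\le1$, the two lemmas give
\[
 \Phi_\alpha^w(\bar u)\le\phi(\bar u)+\Delta\le\phi(z^*)+2\Delta\le\Phi_{4\alpha}^w(z^*)+3\Delta\le\Phi_1^w(z^*)+3\Delta .
\]
Combining this with \eqref{eq:damped}, \eqref{eq:full} and $3e^{-\Lambda}\le\alpha\Delta$ yields
\[
 F(z')-F(z^*)\le(1-\alpha)\bigl(F(z)-F(z^*)\bigr)+4\alpha\Delta .
\]
In particular, every iterate satisfies $F(z)\le\max\{F(0),F(z^*)+4\Delta\}\le2$. It also lies in the cube, so the step can be repeated.

The initial gap is at most $L$. After $\lceil\alpha^{-1}\ln(L/\Delta)\rceil=O(\log^2n)$ steps the gap is at most $5\Delta=\eps$, so the current point is $(\eps,\eps/4)$-stationary. Theorem~\ref{thm:refine} with $\Delta_0=\eps$ turns it into an $\eps$-$\ell_1$-scaling with $\Ot(\sqrt{mn/\eps})$ further queries.
\end{proof}

\end{document}
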